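# Truthful-in-Expectation Budget Aggregation With and Without Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters with $\ell_1$ preferences propose divisions of a budget among $m$ projects, and a mechanism should return a division close to their mean. Caragiannis, Christodoulou and Protopapas showed that no deterministic truthful mechanism guarantees $\ell_1$-loss below $1/2$, and asked whether a weaker incentive requirement allows more.

We show that truthfulness in expectation does, when the loss is the expected distance from the mean. For two projects we obtain loss $1/3$ with any number $n$ of voters, which is optimal for even $n$. For three projects we obtain $13/27<1/2$.

These mechanisms are biased: their expected outcome can differ from the mean. We prove that this is necessary, by determining the optimal loss of unbiased truthful-in-expectation mechanisms for all $n$ and $m$. It equals $1-1/m$ when $m$ divides $n$. Bias also helps as $m$ grows: we give a truthful-in-expectation mechanism with loss at most $23/24$ for all $n$ and $m$.

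## 1 Introduction

In divisible participatory budgeting, each resident says how she would split a sum of money among public projects. Averaging the proposals gives everyone equal weight, but it rewards exaggeration. Suppose that thirty residents want a library and a park funded as $(1/3,2/3)$, while thirty others want $(2/3,1/3)$. The average is $(1/2,1/2)$. If the first group asks for $(0,1)$ instead, the average becomes exactly what that group wants.

Freeman, Pennock, Peters and Vaughan [5] showed that such incentives can be removed for voters with $\ell_1$ preferences, using *moving phantom mechanisms*. Caragiannis, Christodoulou and Protopapas [1] measured the resulting damage by the *$\ell_1$-loss*, the distance between the outcome and the average. They proved worst-case lower bounds of $1/2$ for all deterministic truthful mechanisms and $1-1/m$ for moving phantom mechanisms with $m$ projects. They matched the latter bound for $m=2$ and, up to $10^{-5}$, for $m=3$. In closing, they asked whether relaxing truthfulness can bring the loss below $1/2$.

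We study the standard relaxation for randomized mechanisms, under which no lie may reduce a voter's *expected* disutility. We charge a mechanism the expected distance of its outcome from the average, so errors in opposite directions do not cancel. It is tempting to insist that the mechanism also be *unbiased*, meaning that its expected outcome is the average. The answer to the question of [1] turns out to depend on this choice.

### 1.1 Our Contribution

All our results concern mechanisms that are truthful in expectation.

For two projects, we give a $1/3$-approximate mechanism for any number $n$ of voters (Theorem 1). This is optimal for every even $n$. For three projects, we give a $13/27$-approximate mechanism (Theorem 2). Both guarantees are below the deterministic lower bound, and so answer the question of [1].

Our main lower bound concerns unbiased mechanisms. If every voter supports a single project and the average is $\mu$, the loss is at least $1-\|\mu\|_2^2$ (Theorem 4). This determines the optimal unbiased guarantee for every $n$ and $m$, with no assumption of anonymity, neutrality or continuity. In the worst case over $n$ it is $1-1/m$, the same number that [1] obtained for a different class of mechanisms. The optimum is attained by a known lottery between the average and a random dictator [4].

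Finally, the limiting value $1$ of this bound is not a barrier for biased mechanisms. Favoring dictators who agree with the average gives a $23/24$-approximate mechanism for all $n$ and $m$ (Theorem 3).

| Worst case over $n$ | $m=2$ | $m=3$ | general $m$ |
|---|---|---|---|
| Deterministic lower bound [1] | $1/2$ | $1/2$ | $1/2$ |
| Unbiased optimum (this paper) | $1/2$ | $2/3$ | $1-1/m$ |
| Biased upper bound (this paper) | $1/3$, optimal | $13/27$ | $23/24$ |

We do not claim that $13/27$ or $23/24$ is optimal.

### 1.2 Further Related Work

Freeman and Schmidt-Kraepelin [6] introduced the deterministic Ladder mechanism and proved guarantees of $2/3$, $1$, $3/2$ and $5/3$ for $m=3,4,5,6$. De Berg et al. [3] extended the lower bound $1-1/m$ to deterministic truthful mechanisms that are anonymous, neutral and continuous. Cembrano et al. [2] study welfare, rather than distance from the mean, under proportionality constraints.

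With two projects, the problem is facility location on an interval, where phantom medians go back to Moulin [8]. Extending a lottery of Procaccia and Tennenholtz [9], Feldman and Wilf [4] showed that mixing a random median-type rule evenly with its expectation is truthful in expectation. We use this principle in Section 3.1. They also introduced the lottery between the mean and a random dictator, which Tang, Yu and Zhao [10] considered in higher dimensions. What is new here about that lottery is the matching lower bound for unbiased mechanisms.

The closest result to Theorem 1 is due to Golomb and Tzamos [7]. They showed that the optimal additive error for the maximum cost on $[0,1]$ is $1/6$. Their benchmark is the midpoint of the extreme reports, which is the mean when $n=2$. Thus the case $m=n=2$, including the lower bound $1/3$, is theirs. For larger $n$ the benchmarks differ, and Theorem 1 shows that additional voters do not increase the optimal loss.

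### 1.3 Roadmap

Section 2 sets up the model. Section 3 treats two, three and arbitrarily many projects, in that order. Section 4 contains the lower bounds. One elementary inequality is proved in the Appendix.

## 2 Preliminaries

There are $n\ge2$ voters and $m\ge2$ projects. A *division* is a point of $\mathcal D(m)=\{x\in[0,1]^m:\sum_jx_j=1\}$. For divisions $x,y$, put
$$d(x,y)=\sum_j|x_j-y_j|,\qquad \rho(x,y)=\tfrac12d(x,y)=\sum_j(x_j-y_j)^+ .$$
Their *overlap* is $o(x,y)=\sum_j\min\{x_j,y_j\}=1-\rho(x,y)$. A voter with peak $v$ has disutility $d(v,x)$ for the outcome $x$.

A profile $V=(v_1,\dots,v_n)$ has mean $\mu=\frac1n\sum_iv_i$, called the proportional division in [1]. We write
$$u_i=o(v_i,\mu),\qquad \bar u=\frac1n\sum_iu_i .$$
A profile is *single-minded* if each proposal is a unit vector $e_j$. A mechanism $f$ maps each profile to a random division.

**Definition 1.** A mechanism $f$ is *truthful in expectation* if, for every profile $V$, voter $i$ and division $v'$,
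$$\mathbb E\,d(v_i,f(V))\le \mathbb E\,d(v_i,f(V_{-i},v')).$$
Its *loss* on $V$ is $\ell(V)=\mathbb E\,d(f(V),\mu)$. It is *$\alpha$-approximate* if $\ell(V)\le\alpha$ for all $V$, and *unbiased* if $\mathbb Ef(V)=\mu$ for all $V$.

We need two standard facts.

**Lemma 1.** *Let $f$ be truthful in expectation, and let $V'$ arise from $V$ by replacing some proposals with one division $v$. Then $\mathbb E\,d(v,f(V'))\le\mathbb E\,d(v,f(V))$.*

*Proof.* Replace the proposals one at a time. At each step, apply Definition 1 to a voter with peak $v$. ∎

The *Mean-or-Dictator* mechanism [4] returns $\mu$ with probability $1/2$, and each $v_i$ with probability $1/(2n)$.

**Lemma 2.** *Mean-or-Dictator is unbiased and truthful in expectation. Its loss is $\frac1n\sum_i\rho(v_i,\mu)=1-\bar u$.*

*Proof.* A lie at distance $\delta$ from the peak moves the mean by $\delta/n$, so it gains at most $\delta/(2n)$ in expectation. It costs $\delta$ when the liar is the dictator, which has probability $1/(2n)$. The other claims are immediate. ∎

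## 3 Upper Bounds

### 3.1 Two Projects

In this subsection we identify a division with its first coordinate. The Uniform Phantom mechanism analyzed in [1] takes the median of the reports and the phantoms $k/n$. We stretch these phantoms and shift them by a common random amount.

Draw $\xi$ uniformly from $[-1/3,2/3]$. Set $y_0=0$, $y_n=1$, and
$$y_k=\min\Big\{1,\Big(\frac{4k}{3n}-\xi\Big)^+\Big\}\qquad(0<k<n).$$
Let $X=\operatorname{med}(v_1,\dots,v_n,y_0,\dots,y_n)$. The *Shifted Phantom* mechanism returns $X$ with probability $1/2$, and otherwise returns $M=\mathbb EX$.

**Theorem 1.** *For $m=2$ and every $n$, the Shifted Phantom mechanism is truthful in expectation and $1/3$-approximate.*

*Proof.* Truthfulness follows as in [4]. Suppose that a voter with peak $v$ changes $X$ to $X'$ and $M$ to $M'$ by lying. For fixed $\xi$ she can only push the median away from $v$, so $|X'-v|=|X-v|+|X'-X|$. In the first branch she therefore loses $\mathbb E|X'-X|$. In the second she gains at most $|M'-M|\le\mathbb E|X'-X|$.

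The loss is
$$\ell(V)=\mathbb E|X-\mu|+|M-\mu|=2\max\{\mathbb E(X-\mu)^+,\ \mathbb E(\mu-X)^+\}.$$
Exchanging the projects amounts to replacing $\xi$ by $1/3-\xi$, which has the same distribution. It therefore suffices to show that $\mathbb E(X-\mu)^+\le1/6$.

Let $s(t)$ be the fraction of reports above $t$. This function is nonincreasing, and $\int_0^1s=\mu$. For $t\in[0,1)$ we have $X>t$ exactly when $y_{ns(t)}>t$. If also $t\ge\mu$, then $s(t)<1$, and hence
$$\Pr[X>t]\le g(t)^+,\qquad\text{where } g(t)=\tfrac13+\tfrac43s(t)-t .$$
Since $g$ is decreasing, there is $\beta\in[\mu,1]$ with $\mathbb E(X-\mu)^+\le\int_\mu^\beta g$. We may assume $\beta>\mu$, and we put $p=\mu/\beta$. Monotonicity of $s$ gives
$$\int_\mu^\beta s\le(1-p)\int_0^\beta s\le p(1-p)\beta .$$
Therefore
$$\int_\mu^\beta g\le(1-p)\Big(\frac{1+4p}{3}\beta-\frac{1+p}{2}\beta^2\Big)\le\frac{(1-p)(1+4p)^2}{18(1+p)}\le\frac16 .$$
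The second inequality maximizes over $\beta$. The third follows from the identity
$$3(1+p)-(1-p)(1+4p)^2=2(1-2p)^2(1+2p).\qquad∎$$

### 3.2 Three Projects

The Ladder mechanism returns the division $x$ in which $x_j$ is the median of the reports for project $j$ and the phantoms $(k/n-\tau)^+$, $k=0,\dots,n$. Here $\tau\in[0,1]$ is chosen so that $\sum_jx_j=1$. It is a moving phantom mechanism, and so it is truthful [5]. It returns $\mu$ on single-minded profiles, and for $m=3$ it is $2/3$-approximate [6, Section 5 and Corollary 10].

The *Mixed Ladder* mechanism runs Ladder with probability $1/3$, and Mean-or-Dictator otherwise. Each component has worst-case loss $2/3$. The next lemma shows that they cannot both be bad on the same profile.

**Lemma 3.** *Let $m=3$, let $x$ be the Ladder outcome, and let $b=\rho(x,\mu)$. Then $\bar u-b\ge5/18$.*

*Proof.* Let $v$ be a uniformly random proposal. In this proof, $v_j$ denotes its $j$-th coordinate. We first show that
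$$\Pr[v_j>x_j]\le x_j+\tau\le\Pr[v_j\ge x_j].\tag{1}$$
If exactly $N$ reports exceed the median $x_j$, then phantom $N$ is at most $x_j$. This gives the left inequality. If exactly $N$ reports are at least $x_j$, then phantom $N$ is at least $x_j$. This gives the right inequality for $x_j>0$, and for $x_j=0$ it is trivial.

By breaking ties at random, we can thus define indicators $I_j$ with $\mathbb EI_j=x_j+\tau$, such that $v_j\ge x_j$ when $I_j=1$ and $v_j\le x_j$ when $I_j=0$.

Let $U=\{j:\mu_j>x_j\}$, so that $|U|\le2$ and $b=\sum_{j\in U}(\mu_j-x_j)$. For $j\notin U$ we have $\min\{v_j,\mu_j\}\ge\mu_jI_j$. For $j\in U$ we have
$$\min\{v_j,\mu_j\}=v_j-(1-\mu_j)I_j+I_j\big(1-\max\{v_j,\mu_j\}\big).$$
Put $w=\sum_{j\in U}I_j(1-\max\{v_j,\mu_j\})\ge0$. Summing over the projects and taking expectations gives
$$\bar u-b\ge\langle\mu,x\rangle-(|U|-1)\tau+\mathbb Ew.\tag{2}$$
Since $\|\mu-x\|_2^2\le2b^2$ and $b\le1/3$, we also have
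$$\langle\mu,x\rangle=\Big\|\frac{\mu+x}2\Big\|_2^2-\frac{\|\mu-x\|_2^2}4\ge\frac13-\frac{b^2}2\ge\frac5{18}.\tag{3}$$
This settles the case $|U|\le1$.

Now let $U=\{1,2\}$ with $\mu_1\ge\mu_2$, and put $z=x_3$. By (1), $\mu_3\ge z^2$, so
$$b=z-\mu_3\le z(1-z)\le1/4 .$$
Let $\kappa=\min\{1/3,\ z,\ 1-\mu_1\}$. We claim that
$$w\ge\kappa(I_1+I_2+I_3-1)+\frac{1-3\kappa}2(I_1+I_2-1).\tag{4}$$

- If $I_1=I_2=0$, the right side is nonpositive.
- If $I_1+I_2=1$, the right side is $\kappa I_3$. When $I_3=1$ we have $v_1,v_2\le1-z$, so $w\ge\kappa$.
- If $I_1=I_2=1$, the right side is at most $2/3$. Here $\max\{v_j,\mu_j\}\le v_j+\mu_j-x_j$ for $j=1,2$, so $w\ge1-b\ge3/4$.

Taking expectations in (4) gives $\mathbb Ew\ge\tau-z(1-3\kappa)/2$. Hence (2) yields
$$\bar u-b\ge\langle\mu,x\rangle-z(1-3\kappa)/2.\tag{5}$$

**Case $\kappa=1/3$.** The claim follows from (3).

**Case $\kappa=z$.** By (3) and $b\le z(1-z)$, the right side of (5) is at least $1/3-P(z)/2$, where $P(z)=z-2z^2-2z^3+z^4$. This polynomial is concave on $[0,1/3]$, with $P(1/5)=0.1056$ and $P'(1/5)=-0.008$. Thus $P\le0.1072<1/9$ on that interval, as required.

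**Case $\kappa=1-\mu_1$.** Here $z=\mu_3+b\le\kappa+1/4$, and
$$\langle\mu,x\rangle\ge\|\mu\|_2^2-b\mu_1\ge(1-\kappa)^2+\frac{\kappa^2}2-\frac{1-\kappa}4 .$$
The right side of (5) is therefore at least $3\kappa^2-\frac{15}8\kappa+\frac58\ge\frac{85}{256}>\frac5{18}$. ∎

**Theorem 2.** *For $m=3$ and every $n$, the Mixed Ladder mechanism is truthful in expectation and $13/27$-approximate.*

*Proof.* A fixed mixture of truthful-in-expectation mechanisms is truthful in expectation. By Lemmas 2 and 3, the loss is $\frac13\cdot2b+\frac23(1-\bar u)\le\frac23\cdot\frac{13}{18}$. ∎

### 3.3 Any Number of Projects

#### The Agreement mechanism

Mean-or-Dictator does worst when the proposals barely overlap with their mean. On such profiles we would like to select a dictator less often, but this alone would make exaggeration profitable. We compensate by letting a voter's chance of being the dictator grow with her overlap with the mean.

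The *Agreement* mechanism sets
$$p_k=\frac{23}{48}+\frac{u_k}3-\frac{\bar u}9,\qquad A=\frac1n\sum_kp_k=\frac{23}{48}+\frac{2\bar u}9 .$$
It returns each $v_k$ with probability $p_k/n$, and returns $\mu$ with probability $1-A$. Note that $p_k>1/3$ and $A<1$.

#### Upper bound

**Overview.** The loss is easy to bound. The difficulty is truthfulness: a lie moves the mean, and so changes the probability of every other dictator. We show that an exaggerating lie has only a limited ability to lower the overlaps $u_k$ that are already small. The incentive constraint then reduces to an average of the following inequality, which is proved in the Appendix.

**Lemma 4.** *Suppose that $0\le r\le T\le1$, $t\in[0,1]$, $|1-u-t|\le r$ and $-1\le\sigma\le\min\{1,u+r\}$. Then*
$$u+2r+T-\sigma(3t-2r-T)+2(1-T-r)(t-T)\ge\tfrac38 .$$

**Theorem 3.** *For all $n$ and $m$, the Agreement mechanism is truthful in expectation and $23/24$-approximate.*

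*Proof.* By concavity of $u(1-u)$,
$$\ell(V)=\frac2n\sum_kp_k(1-u_k)\le2(1-\bar u)\Big(\frac{23}{48}+\frac{2\bar u}9\Big)\le\frac{23}{24}.$$

For truthfulness, suppose that voter $i$ with peak $v=v_i$ reports $v'$. Primes denote quantities after this change. Let $\nu$ be the mean of the other $n-1$ proposals, and put
$$\theta=1-\tfrac1n,\qquad \delta=\rho(v,v'),\qquad \Delta=\rho(v',\nu)-\rho(v,\nu),\qquad r=\rho(v,\mu)=\theta\rho(v,\nu).$$
Then $|\Delta|\le\delta$, $u_i=1-r$ and $u_i'=u_i-\theta\Delta$. For every voter $k$, including $i$, put
$$t_k=\rho(v,v_k),\qquad T=\frac1n\sum_kt_k,\qquad h_k=3t_k-2r-T .$$
Convexity gives $r\le T$. Also $|h_k|\le3$ and $h_i=-(2r+T)$. For $k\ne i$, let $\eta_k=n(u_k-u_k')$. Since $\rho(\mu,\mu')=\delta/n$, we have $|\eta_k|\le\delta$.

Let $C$ and $C'$ be the expected $\rho$-distances from $v$ to the outcome before and after the change. From $v-\mu'=(v-\nu)-(v'-\nu)/n$ we get $\rho(v,\mu')\ge r-\Delta/n$. Hence
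$$C=r+\frac1n\sum_kp_k(t_k-r),\qquad C'\ge r+\frac1n\sum_kp_k'(t_k-r)+\frac{p_i'\delta-(1-A')\Delta}n .$$
The definition of $p_k$ gives $\sum_k(p_k'-p_k)(t_k-r)=\frac19\sum_k(u_k'-u_k)h_k$. Therefore
$$n(C'-C)\ge p_i'\delta-(1-A')\Delta+\frac{\theta\Delta(2r+T)}9-\frac1{9n}\sum_{k\ne i}\eta_kh_k.\tag{6}$$
We show that the right side is nonnegative.

**Case $\Delta\le0$.** The right side of (6) is at least
$$\big(p_i'-\tfrac13\big)\delta+\big(\tfrac23-A'\big)|\Delta|\ge\big(\tfrac13+p_i'-A'\big)|\Delta|\ge0,$$
because $p_i'-A'=(u_i'-\bar u')/3\ge-1/3$.

**Case $\Delta>0$.** We first sharpen the upper bound on $\eta_k$. Let $w=(v-v')^+$, taken coordinatewise, so that $\sum_jw_j=\delta$. We have
$$\Delta=o(v,\nu)-o(v',\nu)\le\sum_j\min\{w_j,\nu_j\},$$
and so $\sum_j(w_j-\nu_j)^+\le\delta-\Delta$. Coordinatewise, $\min\{w,\nu\}\le\min\{v,\nu\}\le\mu$. Hence
$$\mu'\ge\mu-w/n\ge\theta\mu-(w-\nu)^+/n .$$
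For $k\ne i$ this gives $u_k'\ge\theta u_k-(\delta-\Delta)/n$, that is, $\eta_k\le u_k+\delta-\Delta$. Together with $|\eta_k|\le\delta$, it lets us write
$$\eta_k=\sigma_k\Delta+\varepsilon_k,\qquad -1\le\sigma_k\le\min\{1,u_k/\Delta\},\qquad|\varepsilon_k|\le\delta-\Delta .$$
Set $\sigma_i=-1$. Then (6) gives
$$n(C'-C)\ge\Big(p_i'-\frac\theta3\Big)(\delta-\Delta)+\frac\Delta9\Big(9(p_i'+A'-1)+2r+T-\frac1n\sum_k\sigma_kh_k\Big).$$
Since $\bar u'\ge\bar u-(\Delta+\delta)/n$,
$$9(p_i'+A'-1)=-\frac38+3(1-r-\theta\Delta)+\bar u'\ge-\frac38+3(1-r-\Delta)+\bar u-\frac{\delta-\Delta}n .$$
We substitute this bound and use $p_i'-\theta/3-\Delta/(9n)>0$ to drop the terms in $\delta-\Delta$. The result is
$$n(C'-C)\ge\frac\Delta9\Big(Z-\frac38\Big),\qquad Z=\bar u+3(1-\Delta)+T-r-\frac1n\sum_k\sigma_kh_k .$$

It remains to show that $Z\ge3/8$. We have $1-\Delta\ge\rho(v,\nu)\ge r$, and
$$\sigma_k=\sigma_k\Delta+\sigma_k(1-\Delta)\le u_k+1-\Delta .$$
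Thus $\tilde\sigma_k=\min\{\sigma_k,u_k+r\}$ differs from $\sigma_k$ by at most $1-\Delta-r$. As $|h_k|\le3$, it follows that
$$Z\ge\frac1n\sum_k\big(u_k+2r+T-\tilde\sigma_kh_k\big).$$
The triangle inequality gives $|1-u_k-t_k|\le r$, so Lemma 4 applies to each triple $(t_k,u_k,\tilde\sigma_k)$. On averaging over $k$, the terms $2(1-T-r)(t_k-T)$ cancel. Hence $Z\ge3/8$. ∎

## 4 Lower Bounds

### 4.1 A Lower Bound for Any Truthful-in-Expectation Mechanism

For two projects, the following bound is due to Golomb and Tzamos [7]. We include a short proof that works for every $m$.

**Proposition 1.** *For even $n$ and any $m\ge2$, no truthful-in-expectation mechanism is $\alpha$-approximate with $\alpha<1/3$. In particular, Theorem 1 is optimal for even $n$.*

*Proof.* Let $a=\frac13e_1+\frac23e_2$ and $b=\frac23e_1+\frac13e_2$. Let $W$ have half of the voters at $a$ and half at $b$. If the first half reports $e_2$ instead, the mean is $a$. Lemma 1 therefore gives $\mathbb E\,d(a,f(W))\le\alpha$. Symmetrically, $\mathbb E\,d(b,f(W))\le\alpha$. Hence $2\alpha\ge d(a,b)=2/3$. ∎

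### 4.2 A Tight Lower Bound for Unbiased Mechanisms

Consider a group that wants some money for project $j$ and the rest for a project of its own. Under an unbiased mechanism, the group gets more for its own project, in expectation, by hiding its interest in $j$. Only two risks can deter this: project $j$ may fall short, or the group's own project may overshoot. Any such overshoot is paid for by a shortfall of $j$, so the second risk has to be shared among all groups. Summing their incentive constraints gives an exact bound.

**Theorem 4.** *Let $f$ be truthful in expectation. Suppose that its expected outcome equals the mean whenever each proposal funds at most two projects. Then, on every single-minded profile $V$ with mean $\mu$,*
$$\mathbb E|f_j(V)-\mu_j|\ge\mu_j(1-\mu_j)\qquad\text{for all } j .$$
*Consequently, $\ell(V)\ge1-\|\mu\|_2^2$.*

*Proof.* Fix $j$ and put $t=\mu_j$. We may assume $0<t<1$. Let $R=\{k\ne j:\mu_k>0\}$. For $k\in R$, let $N_k$ be the set of voters who propose $e_k$, and let $c_k=te_j+(1-t)e_k$.

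For $K\subseteq R$, define the profile $V^K$ as follows. The voters in $N_k$ propose $e_k$ if $k\in K$, and $c_k$ otherwise. The supporters of $j$ continue to propose $e_j$. Thus $V^R=V$, and the hypothesis applies to every $V^K$. Write $\mu(K)=\sum_{k\in K}\mu_k$, and define the expected shortfall and overshoots
$$S(K)=\mathbb E\big(t-f_j(V^K)\big)^+,\qquad O_k(K)=\mathbb E\big(f_k(V^K)-(1-t)\big)^+ .$$
Every division $x$ satisfies
$$\sum_{k\ne j}\big(x_k-(1-t)\big)^+\le\Big(\sum_{k\ne j}x_k-(1-t)\Big)^+=(t-x_j)^+ .$$
Hence
$$\sum_{k\in K}O_k(K)\le S(K).\tag{7}$$

We prove by induction on $|K|$ that $S(K)\ge t\mu(K)/2$. This is trivial for $K=\emptyset$. Otherwise, take any $k\in K$. The mean of project $k$ is $\mu_k$ in $V^K$, and $(1-t)\mu_k$ in $V^{K\setminus\{k\}}$. By the hypothesis,
$$\mathbb E\,o\big(c_k,f(V^K)\big)=t-S(K)+\mu_k-O_k(K),$$
$$\mathbb E\,o\big(c_k,f(V^{K\setminus\{k\}})\big)\le t-S(K\setminus\{k\})+(1-t)\mu_k .$$
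By Lemma 1, the first expected overlap is at most the second. With the induction hypothesis, this gives
$$S(K)+O_k(K)\ge S(K\setminus\{k\})+t\mu_k\ge\frac t2\big(\mu(K)+\mu_k\big).$$
Summing over $k\in K$ and applying (7), we obtain
$$(|K|+1)\,S(K)\ge(|K|+1)\,\frac{t\mu(K)}2,$$
which completes the induction.

For $K=R$ we get $\mathbb E(\mu_j-f_j(V))^+\ge\mu_j(1-\mu_j)/2$. Since $\mathbb Ef_j(V)=\mu_j$, the expected absolute deviation is twice the left side. Summing over $j$ bounds the loss. ∎

**Corollary 1.** *Let $q=n\bmod m$. The best guarantee of an unbiased truthful-in-expectation mechanism for $n$ voters and $m$ projects is exactly*
$$1-\frac1m-\frac{q(m-q)}{mn^2},$$
*and Mean-or-Dictator attains it.*

*Proof.* By Lemma 2, the loss of Mean-or-Dictator is a convex function of the profile. It is therefore maximized on a single-minded profile, where it equals $1-\|\mu\|_2^2$. By Theorem 4, no unbiased truthful-in-expectation mechanism does better on that profile. The maximum occurs when the voters are spread over the projects as evenly as possible, which gives the stated value. ∎

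The hypothesis of Theorem 4 cannot be restricted to single-minded profiles. The expected outcome of Mixed Ladder equals the mean on all of them, yet its loss never exceeds $13/27<2/3$.

## 5 Discussion

Truthfulness in expectation allows a loss below $1/2$ for two and three projects, but guaranteeing this for every number of voters requires bias. The optimal unbiased guarantee is now known for all $n$ and $m$. Without that requirement, the optimum is known for two projects and even $n$.

Gaps remain for biased mechanisms with more projects. In the worst case over $n$, the optimum lies in $[1/3,13/27]$ for three projects, and in $[1/3,\min\{1-1/m,\,23/24\}]$ in general. The main open question is whether a loss below $1/2$ is possible for every $m$. A second question concerns lotteries over deterministic truthful mechanisms. Each of our mechanisms has a branch that is manipulable on its own, and we do not know how much of the improvement survives without one.

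## Appendix: Proof of Lemma 4

The hypotheses give $u\ge\max\{1-t,\sigma\}-r$ and $\sigma\le\min\{1,\,1-t+2r\}$. It therefore suffices to bound
$$H=\max\{1-t,\sigma\}+r+T-\sigma(3t-2r-T)+2(1-T-r)(t-T)$$
for $\sigma\in[-1,\sigma^*]$, where $\sigma^*=1$ if $r>1/2$, and $\sigma^*=1-t+2r$ otherwise. As a function of $\sigma$, $H$ is piecewise linear with its only breakpoint at $1-t$. We check the breakpoint and the endpoints.

**(i) $\sigma=-1$.** The coefficient of $t$ in $H$ is $4-2T-2r\ge0$, so
$$H\ge1-r+2T(T+r-1).$$
If $r\le1/2$, minimizing over $T$ gives $H\ge(1-r^2)/2\ge3/8$. If $r>1/2$, then $T\ge r$ gives $H\ge1-r+(2r-1)>1/2$.

**(ii) $\sigma=1-t$.** Here
$$H=3t^2-(2+4r+3T)t+1+3r+2rT+2T^2 .$$
Minimizing over all real $t$ gives
$$H\ge\frac23+\frac{r(5-4r)}3+\Big(\frac54T^2-T\Big)\ge\frac23-\frac15>\frac38 .$$

**(iii) $\sigma=1$ and $r>1/2$.** Now $H$ decreases in $t$. At $t=1$ it equals $r+2T(T+r-1)>1/2$.

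**(iv) $\sigma=1-t+2r$ and $r\le1/2$.** Put $z=t-2r$, so that $z\le1-2r$. Then
$$H=3z^2-(2+3T-2r)z+1+r-4r^2-2rT+2T^2 .$$
If $r\le1/3$, minimizing over all real $z$ and then over $T$ gives $H\ge(7+19r-68r^2)/15$. This bound is concave in $r$. Its values at $r=0$ and $r=1/3$ are $7/15$ and $52/135$, and both exceed $3/8$.

If $r\ge1/3$, the vertex of the parabola in $z$ is $(2+3T-2r)/6\ge1/3\ge1-2r$. The minimum is therefore at $z=1-2r$, where
$$H=\tfrac38+2\big(T+r-\tfrac34\big)^2+2\big(r-\tfrac12\big)^2\ge\tfrac38 .\qquad∎$$
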